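# Query and Key Volumes Determine the Worst-Case Rank of Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the shape of the regions that hold the queries and keys affect how much rank softmax attention needs? We study the maximum-row-$\ell_1$ approximation rank $r_\varepsilon(A)$ of Sui, Zhang and Tang for logits $\beta\langle x_i,y_j\rangle+b_j$. Queries lie in a compact set $Q\subset\mathbb R^d$, keys lie in a compact set $K\subset\mathbb R^d$, and key biases are arbitrary. To leading order, the worst case depends only on the product of the two volumes. For $1\ll\log(1/\varepsilon)\ll\beta$ it equals
$$\frac{\sqrt{|Q||K|}+o(1)}{\Gamma(d/2+1)}\left(\frac{\beta\log(1/\varepsilon)}{2\pi}\right)^{d/2},$$
with no convexity, connectedness or smoothness assumption. When the volumes are positive, every sequence of heads attaining this value converges to the optimal transport map from $Q$ to $K$. These statements follow from a Weyl law for individual heads, whose coefficient is $\int_Q\sqrt{\det\nabla^2\phi}$ for the limiting log-partition function $\phi$. A rearrangement theorem extends the independence of shape to fixed tolerances. As consequences, we find the exact asymptotic worst case at given interaction rank and size, and the exact exponential rate of the context length that bias-free self-attention needs to reach it.

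## 1. Introduction

For a row-stochastic matrix $A$, let
$$r_\varepsilon(A)=\min\Big\{\operatorname{rank}B:\ \max_i\sum_j|A_{ij}-B_{ij}|\le\varepsilon\Big\}.$$
This is the least rank that reproduces the output of $A$ on all bounded values. Let $C$ be the double centring of $\log A$, and let $\kappa(C)$ be the least product of enclosing radii over factorizations $C=XY^\top$. Sui, Zhang and Tang [1] proved that, if $\operatorname{rank}C\le d$, then
$$r_\varepsilon(A)\le C_d\big(1+\kappa(C)/\varepsilon^2\big)^{d/2}.\tag{1}$$
They showed that the exponent of $\kappa$ is optimal at fixed $\varepsilon$. The constant $C_d$ is undetermined, the joint dependence on size and tolerance is left open, and (1) does not give the rank of any particular head.

A radius describes a point cloud by a ball around it. It cannot say whether a ring, a curved band or a set of scattered clusters is easier than a solid ball. Gauge invariance shows that a linear distortion of the queries is free when the keys receive the inverse-transpose distortion. We ask what happens when the two regions are rearranged nonlinearly and independently. Such rearrangements do not preserve the logits. Nevertheless, if they preserve volume, they preserve the leading term of the worst-case rank.

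We prove four things.

1. **A Weyl law for individual heads.** One gauge-invariant number, the Hessian volume of the limiting potential, bounds the rank of every sequence of heads. For densely sampled heads it gives the rank asymptotically.
2. **Independence of shape.** The worst case on $(Q,K)$ is governed by $\sqrt{|Q||K|}$, with an explicit constant as $\varepsilon\to0$.
3. **Rigidity.** The hardest heads compute the optimal transport map from $Q$ to $K$.
4. **Exact size and context laws.** For $1\ll\log(1/\varepsilon)\ll\kappa$, the worst case behind (1) is asymptotic to $(\kappa\log(1/\varepsilon)/2)^{d/2}/\Gamma(d/2+1)^2$. Bias-free self-attention in the unit ball reaches this value at context length $e^{(1/2+o(1))\beta}$.

## 2. The limiting potential and its Hessian volume

The dimension $d$ is fixed throughout. Write $|E|$ for Lebesgue measure, $\mathbb B$ for the closed unit ball, and $\omega_d=|\mathbb B|$. Put
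$$L=\log\frac1\varepsilon,\qquad T=\sqrt{2L},\qquad W=\frac{\omega_d(\sqrt\beta\,T)^d}{(2\pi)^d}=\frac1{\Gamma(d/2+1)}\Big(\frac{\beta L}{2\pi}\Big)^{d/2}.$$

Let $Q,K\subset\mathbb R^d$ be nonempty and compact. A *head on $(Q,K)$ at scale $\beta$* has finitely many queries $x_i\in Q$, keys $y_j\in K$ and biases $b_j\in\mathbb R$. Its matrix is $A_{ij}=p_{x_i}(j)$, where
$$p_x(j)=e^{\beta\langle x,y_j\rangle+b_j-\beta\phi_A(x)},\qquad \phi_A(x)=\frac1\beta\log\sum_je^{\beta\langle x,y_j\rangle+b_j}.$$
The numbers $e^{b_j}$ are the common base weights of [1]. Let $\mathfrak R_\varepsilon(Q,K;\beta)$ be the supremum of $r_\varepsilon(A)$ over these heads. It is finite by (1), and hence attained.

The functions $\phi_A$ are convex and uniformly Lipschitz. After adding a common constant to the biases, any sequence of heads with $\beta\to\infty$ has a subsequence on which $\phi_A$ converges locally uniformly. We call the limit $\phi$ its *limiting potential*. By Alexandrov's theorem, $\phi$ has a second-order expansion almost everywhere. Define the *Hessian volume*
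$$J(Q,\phi)=\int_Q\sqrt{\det\nabla^2\phi(x)}\,dx.$$
A change of variables shows that $J$ is invariant under the gauge $x\mapsto Sx$, $y\mapsto S^{-\top}y$.

**Lemma 1 (Concentration).** *Let $\phi$ be a limiting potential and $\mathcal G=\{(x,y):y\in\partial\phi(x)\}$. For each compact $Z\subset\mathbb R^d\times K$ disjoint from $\mathcal G$ there is $c>0$ such that, eventually,*
$$\sum_{j:(x,y_j)\in Z}p_x(j)\le e^{-c\beta}\quad\text{for all }x.$$
*In particular, wherever $\nabla\phi(x)$ exists, it belongs to $K$, and the key drawn from $p_x$ converges to it in probability.*

*Proof.* If $(x_0,y_0)\notin\mathcal G$, some $x'$ satisfies $\phi(x')-\phi(x_0)-\langle x'-x_0,y_0\rangle<0$. We have
$$p_x(j)=p_{x'}(j)\exp\big(\beta[\phi_A(x')-\phi_A(x)-\langle x'-x,y_j\rangle]\big).$$
For $(x,y_j)$ near $(x_0,y_0)$, the bracket is eventually below a negative constant. Sum over $j$, and cover $Z$ by finitely many such neighbourhoods. ∎

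When $|Q||K|>0$, there is an almost everywhere unique gradient of a convex function that pushes the uniform law on $Q$ to the uniform law on $K$. This is the Brenier map $\mathcal T$ [3]. By Kantorovich duality its potential can be taken of the form
$$\phi(x)=\max_{y\in K}\{\langle x,y\rangle-\psi(y)\},\qquad\psi\text{ Lipschitz},\tag{2}$$
and it satisfies $\det\nabla^2\phi=|K|/|Q|$ almost everywhere on $Q$ [4; 5, Chapters 2 and 4].

**Lemma 2 (Transport maximizes Hessian volume; cf. [6, 7]).** *Every limiting potential satisfies $J(Q,\phi)\le\sqrt{|Q||K|}$. If $|Q||K|>0$, the Brenier potential attains this value, and equality forces $\nabla\phi=\mathcal T$ almost everywhere on $Q$.*

*Proof.* Every finite convex function satisfies the area inequality
$$\int_{(\nabla\phi)^{-1}(E)}\det\nabla^2\phi\le|E|\qquad(E\text{ Borel}),\tag{3}$$
recalled in Appendix A. Take $E=K$ and apply Cauchy–Schwarz. Equality holds exactly when $\det\nabla^2\phi=|K|/|Q|$ almost everywhere on $Q$. In that case (3) says that the image of the uniform law on $Q$ is at most the uniform law on $K$. Both are probability measures, so they are equal. ∎

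## 3. The Hessian volume gives the rank of a head

Fix a Lipschitz function $\psi$ on $K$ and put $h=\varepsilon/\beta^2$. Call a head *densely sampled with profile $\psi$* if its queries and keys are maximal $h$-separated subsets of $Q$ and $K$, and $|b_j+\beta\psi(y_j)|\le1$. When $L=o(\beta)$ there are $e^{o(\beta)}$ keys, so the limiting potential is (2).

**Theorem 3 (Weyl law).** *For every $\delta>0$ there is $\varepsilon_0(d,\delta)>0$ such that the following hold along any sequence with $\beta\to\infty$, $\varepsilon\le\varepsilon_0$ and $L=o(\beta)$.*

*(a) Any heads on $(Q,K)$ with limiting potential $\phi$ satisfy*
$$\limsup r_\varepsilon(A)/W\le(1+\delta)J(Q,\phi).$$

*(b) Densely sampled heads with a fixed profile satisfy*
$$\liminf r_\varepsilon(A)/W\ge(1-\delta)J(Q,\phi).$$

*Hence, for densely sampled heads, if also $\varepsilon\to0$,*
$$\boxed{\ \frac{r_\varepsilon(A)}{W}\longrightarrow\int_Q\sqrt{\det\nabla^2\phi}.\ }$$

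The tolerance may stay fixed in (a) and (b), and may tend to zero arbitrarily slowly in the last statement. Since $r_\varepsilon$ is nonincreasing in $\varepsilon$, part (a) also gives, for every fixed $0<\varepsilon<1$,
$$\limsup r_\varepsilon(A)/\beta^{d/2}\le c(d,\varepsilon)\,J(Q,\phi).\tag{4}$$

The constant $W$ comes from the Gaussian kernel $e^{-\beta|x-y|^2/2}$. It damps frequencies above $\sqrt\beta\,T$ by a factor $\varepsilon$, and the lower frequencies carry $W$ degrees of freedom per unit volume.

The difficulty in (a) is that convergence of $\phi_A$ gives no control at the scale of a single row. A head can be far from Gaussian there, and we must show that such structure never increases the rank to leading order. Appendix B attaches a convex body of frequencies to each query position, and bounds the total volume of these bodies through an identity between two Jacobians. Appendix C localizes that bound, and Appendix D proves (b).

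## 4. Volume matters and shape does not

**Theorem 4 (Volume law).** *Let $Q,K\subset\mathbb R^d$ be nonempty and compact.*

*(a) As $L\to\infty$ with $L=o(\beta)$,*
$$\boxed{\ \mathfrak R_\varepsilon(Q,K;\beta)/W\longrightarrow\sqrt{|Q||K|}.\ }$$

*(b) In the same regime, if a sequence of heads has $r_\varepsilon(A)/W\to\sqrt{|Q||K|}>0$, then*
$$\int_Q\sum_jp_x(j)\,|y_j-\mathcal T(x)|\,dx\longrightarrow0.$$

*(c) Let $Q',K'$ be nonempty compact sets with boundaries of measure zero and $|Q'||K'|\ge|Q||K|$. For all fixed $0<\varepsilon'<\varepsilon<1$,*
$$\mathfrak R_\varepsilon(Q,K;\beta)\le\mathfrak R_{\varepsilon'}(Q',K';\beta)+o(\beta^{d/2}).$$

*Proof.* Take extremal heads and pass to any subsequence with a limiting potential. Theorem 3(a) and Lemma 2 give the upper bound in (a). When $|Q||K|>0$, Theorem 3(b) with the Brenier profile in (2) gives the lower bound.

Under the hypothesis of (b), every limiting potential has $J=\sqrt{|Q||K|}$. Its gradient is therefore $\mathcal T$. Lemma 1 and bounded convergence give the claim.

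Part (c) is proved in Appendix E, by cutting a head into blocks and reassembling them along the transport map from $Q'$ to $K'$. ∎

For sets with interior points, both worst cases in (c) have order $\beta^{d/2}$, by (1) and the grid family of [1]. The error term is then of lower order.

## 5. The exact size law and the context it requires

Define
$$\Delta(A)=\frac14\max_{i,i',j,j'}\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}},$$
one quarter of the Birkhoff projective diameter of $A$. In [1] it serves as a lower bound: $\Delta(A)\le\kappa(C)$. It is read directly from the entries, whereas $\kappa$ requires an optimization. The smaller quantity already gives the same sharp law.

**Corollary 5 (Exact size law).** *Let $L\to\infty$ with $L=o(\beta)$. The supremum of $r_\varepsilon(A)$ over attention matrices with $\operatorname{rank}C\le d$ and $\kappa(C)\le\beta$ is*
$$(1+o(1))\,\omega_dW=(1+o(1))\,\frac{(\beta L/2)^{d/2}}{\Gamma(d/2+1)^2}.$$
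*The same holds under the weaker condition $\Delta(A)\le\beta$.*

*Proof.* Heads on $(\mathbb B,\mathbb B)$ have $\kappa(C)\le\beta$, so Theorem 4(a) gives the lower bound.

For the upper bound, take a sequence with $\Delta(A)\le\beta$ and constant interaction rank. Suppose this rank is $d$; a smaller rank gives $o(W)$ by the same argument. Write $C=\beta XY^\top$ with centred factors of full column rank. Let $Q_A,K_A$ be the convex hulls of their rows. Both contain the origin, and $A$ is a head on $(Q_A,K_A)$.

The condition $\Delta(A)\le\beta$ says that $\frac12(K_A-K_A)$ lies in the polar body of $\frac12(Q_A-Q_A)$. By Brunn–Minkowski, $|Q_A|\le|\frac12(Q_A-Q_A)|$, and likewise for $K_A$. The Blaschke–Santaló inequality $|D||D^\circ|\le\omega_d^2$ for symmetric convex bodies [21] then gives $|Q_A||K_A|\le\omega_d^2$.

By John's theorem, choose the gauge so that $\mathbb B\subset\frac12(Q_A-Q_A)\subset\sqrt d\,\mathbb B$. Then $Q_A,K_A\subset2\sqrt d\,\mathbb B$. Along a subsequence they converge in Hausdorff distance to convex sets with volume product at most $\omega_d^2$. Apply Theorem 4(a) to arbitrarily small closed neighbourhoods of those limits. ∎

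Let $\mathfrak R_\varepsilon(n,d,\beta)$ be the worst case over $n$ tokens in $\mathbb B$, used as both queries and keys, with no biases. The lower bound of order $\beta^{d/2}$ in [1] uses exponentially many tokens. Every construction needs that many.

**Corollary 6 (Context threshold).** *Suppose $\beta\to\infty$ and $\beta^{-1}\log n\to\lambda\in[0,\infty)$.*

*(a) If $\lambda=0$, then $\mathfrak R_\varepsilon(n,d,\beta)=o(\beta^{d/2})$ for every fixed $\varepsilon$.*

*(b) Let $L\to\infty$ with $L=o(\beta)$. Then $\mathfrak R_\varepsilon(n,d,\beta)/W$ tends to $\omega_d$ if $\lambda>1/2$. Its upper limit is strictly below $\omega_d$ if $\lambda<1/2$.*

*Proof.* Without biases, $\phi_A$ is within $\beta^{-1}\log n$ of $\max_j\langle x,y_j\rangle$. If $\lambda=0$, every limiting potential is positively homogeneous of degree one. Then $\nabla^2\phi(x)x=0$, so $J=0$, and (4) proves (a).

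The entropy of $p_x$ is $\beta[\phi_A(x)-\langle x,\nabla\phi_A(x)\rangle]$. Hence every limiting potential satisfies $0\le\phi-\langle x,\nabla\phi\rangle\le\lambda$ almost everywhere. If the ratio in (b) tends to $\omega_d$ along a subsequence, Theorem 3(a) and Lemma 2 force $\phi(x)=\phi(0)+|x|^2/2$ on $\mathbb B$. The entropy bounds then give $\lambda\ge1/2$.

Conversely, let $\lambda>1/2$. Take a maximal $h$-separated set in $\mathbb B$, and repeat each point $y$ exactly $\lceil e^{\beta(1-|y|^2)/2}\rceil$ times. This list has length $e^{\beta/2+o(\beta)}$. Cycle through it until there are $n$ tokens. Deleting repeated rows and summing repeated columns cannot increase $r_\varepsilon$. The result is a densely sampled head with profile $|y|^2/2$, for which $J=\omega_d$. ∎

## 6. Discussion and limitations

All statements are asymptotic at fixed dimension. Several steps use compactness, so we obtain no convergence rate and no finite certificate for a trained head. The upper bound in Theorem 3 holds for arbitrary tokens, while its converse assumes dense sampling.

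At a fixed small tolerance, Theorem 3 determines the leading coefficient within a factor $1\pm\delta$, uniformly over the regions. At a general fixed tolerance, Theorem 4(c) compares regions with an arbitrarily small change of tolerance but does not evaluate the coefficient. That coefficient, and the regime $L\asymp\beta$, are not settled here.

## 7. Related work

The closest work is [1], which supplies the target, the size $\kappa$, the bound (1), and the use of Gaussian rows as hard instances. Other approximations of softmax attention use random features [13], polynomials [14] or coresets [16]. Altschuler and Parrilo [15] relate kernel rank to the dimension of the support. Chen et al. [17] study the space complexity of attention under bounded query–key inner products. We know of no earlier leading constant for $r_\varepsilon$, or description of its extremal heads.

Eigenvalue asymptotics for convolution kernels are classical [9]. Complex analysis gives sharp widths of holomorphic classes [10] and counts of exponentially small eigenvalues and singular values [11, 12]. Those results fix a domain or a smooth weight. Our upper bound must be uniform over weights that vary arbitrarily with $\beta$.

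The functional $J$ is the volume of a gradient graph in a pseudo-Riemannian metric. Its maximization by optimal transport is due to Warren [7] and Kim, McCann and Warren [6]; what we add is its identification with approximation rank. It has the form of the Fisher volume in universal coding [20]. Attention and transport are related in a different way by Sinkformers [19].

The proofs borrow several standard devices. These are Landau's trace argument [8], the Gaussian identity behind Performer features [13], regularization in the style of Lasry and Lions [23], and almost analytic extension. We also use Minty's parametrization [2], which was applied to entropic transport in [18].

## 8. Conclusion

At low temperature, the rank of a densely sampled head is given by the Hessian volume of its potential. Maximizing over key biases removes the shapes of the query and key regions and leaves the geometric mean of their volumes. The maximizers perform optimal transport.

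## Appendix roadmap

| Appendix | Content | Used for |
|---|---|---|
| A | Rank duality and convex functions | All later parts |
| B | Sharp bound for two balls | Appendix C |
| C | Covering the gradient graph | Theorem 3(a) |
| D | Quadratic charts and test values | Theorem 3(b), Appendix E |
| E | Moving a head to other regions | Theorem 4(c) |

## A. Rank duality and convex functions

We use three elementary facts about $r_\varepsilon$.

**(R1)** If $\|Av\|_\infty\le\varepsilon\|v\|_\infty$ on a subspace $V$ of codimension $k$, then $r_\varepsilon(A)\le k$. Indeed, Hahn–Banach extends each row of $A|_V$ to a row of $\ell_1$ norm at most $\varepsilon$. Subtracting these rows from $A$ leaves a matrix that vanishes on $V$.

**(R2)** If $\|Av\|_\infty>\varepsilon\|v\|_\infty$ for all nonzero $v$ in a subspace $V$, then $r_\varepsilon(A)\ge\dim V$. Every $\varepsilon$-approximant is injective on $V$.

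**(R3)** The rank $r_\varepsilon$ is subadditive under partitions of the rows. If $A,A'$ are within $\alpha$ in maximum-row-$\ell_1$ norm, then $r_{\varepsilon+\alpha}(A)\le r_\varepsilon(A')$.

Now let $\phi$ be finite and convex. We recall Minty's parametrization [2]. Each $s\in\mathbb R^d$ is uniquely $x(s)+y(s)$ with $(x(s),y(s))\in\mathcal G$, and both maps are 1-Lipschitz. Almost everywhere, $M=Dx$ is symmetric, $0\preceq M\preceq I$, and $Dy=I-M$.

The map $x$ is injective on $\{\det M>0\}$ and sends this set onto a set of full measure. Almost everywhere on it, $\nabla^2\phi(x(s))=M^{-1}-I$. The map $y$ is injective on $\{\det(I-M)>0\}$. The area formula therefore gives (3), and also
$$J(Q,\phi)=\int_{\{s:\,x(s)\in Q\}}\sqrt{\det M\,\det(I-M)}\,ds.\tag{5}$$

## B. The sharp bound for two balls

**Proposition 7.** *For every $\delta>0$ there are $\varepsilon_0,c_0>0$, depending only on $d$ and $\delta$, with the following property. If $\varepsilon\le\varepsilon_0$ and $A$ has logits $\langle x_i,y_j\rangle+b_j$ with $|x_i|,|y_j|\le R$, then*
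$$r_\varepsilon(A)\le(1+\delta)\frac{\omega_d^2}{(2\pi)^d}\,T^d(R+c_0T)^d.$$

Fix a small $\theta\in(0,1)$ and put $R_1=(1+\theta)R$. In this appendix, implied constants depend only on $d$ and $\theta$, and $T$ is large in terms of them.

### B.1 A majorant with bounded Hessian

For a real value vector $v$, define the entire function
$$f_v(z)=\sum_jv_j\,e^{b_j+\langle z,y_j\rangle-\theta|y_j|^2/2}.$$
Let $\gamma_\theta$ be the density of $N(0,\theta I)$, and let $Z(x)=\sum_je^{b_j+\langle x,y_j\rangle}$. Then
$$(Av)_i=Z(x_i)^{-1}\int f_v(z)\gamma_\theta(z-x_i)\,dz.$$

On $\mathbb R^d$, set
$$F(w)=\log\sum_je^{b_j+\langle w,y_j\rangle-\theta|y_j|^2/4},\qquad\Phi_0(z)=\inf_w\{F(w)+|z-w|^2/\theta\}.$$
The Moreau envelope $\Phi_0$ is convex and $R$-Lipschitz, and its gradient is $(2/\theta)$-Lipschitz. The inequality $\langle z-w,y\rangle\le|z-w|^2/\theta+\theta|y|^2/4$ gives $f_{\mathbf 1}\le e^{\Phi_0}$. Taking $w=(x+z)/2$ and completing the square gives
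$$e^{\Phi_0(z)-|z-x|^2/(2\theta)}\le\sum_je^{b_j+\langle x,y_j\rangle}\,e^{-|z-x-\theta y_j|^2/(4\theta)}.\tag{6}$$

Let $\Phi_1(z)=\frac18\operatorname{dist}(z,R_1\mathbb B)^2$. Mollify $\Phi_0+\Phi_1$ with a narrow symmetric kernel. This gives a smooth convex function $\Phi$ with
$$0\le\Phi-\Phi_0-\Phi_1\le1,\qquad\|\nabla^2\Phi\|\lesssim1,\qquad|\nabla\Phi(z)|\le R+1+\operatorname{dist}(z,R_1\mathbb B).$$

For $|x|\le R$ and every $j$, we have $\Phi_1(z)\le|z-x-\theta y_j|^2/(8\theta)$. Integrating (6) therefore gives $\int e^{\Phi(z)}\gamma_\theta(z-x)\,dz\le2^de\,Z(x)$. Hence
$$\|Av\|_\infty\le2^de\,m_v,\qquad m_v:=\sup_{z\in\mathbb R^d}|f_v(z)|e^{-\Phi(z)}.\tag{7}$$
If $\|v\|_\infty\le1$, we also have
$$|f_v(z+\mathrm iw)|\le e^{\Phi(z)-\Phi_1(z)}\qquad(z,w\in\mathbb R^d).\tag{8}$$
We will impose linear conditions on $v$ that force $m_v\le\varepsilon\|v\|_\infty$.

### B.2 Growth in imaginary directions

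Put $k(s)=1/(T\sinh(\pi s/T))$. The measure $\nu(ds)=sk(s)\,ds$ on $\mathbb R$ is positive and even. It has mass $T/2$ and first absolute moment $O(T^2)$. For $z,a\in\mathbb R^d$ define
$$\Xi(z,a)=\frac T2a+\int_0^\infty\big[\nabla\Phi(z+sa)-\nabla\Phi(z-sa)\big]k(s)\,ds,\qquad H_z(a)=\langle\Xi(z,a),a\rangle.$$

Suppose that $\|v\|_\infty\le1$ and $m_v>\varepsilon$. We claim that
$$|f_v(z+\mathrm ita)|\le m_v\,e^{\Phi(z)+tH_z(a)}\qquad(|a|=1,\ 0\le t\le T).\tag{9}$$

The function $\zeta\mapsto\log|f_v(z+\zeta a)|$ is subharmonic on the strip $0\le\operatorname{Im}\zeta\le T$, with at most linear growth. At $\operatorname{Re}\zeta=s$ it is at most $\log m_v+\Phi(z+sa)$ on the lower edge, and at most $\Phi(z+sa)$ on the upper edge.

Seen from $\mathrm it$, the lower edge has harmonic measure $1-t/T$. The Poisson kernels of the two edges sum to the even probability density
$$\mu_t(s)=\frac{\sin(\pi t/T)\cosh(\pi s/T)}{T\,[\cosh^2(\pi s/T)-\cos^2(\pi t/T)]}\le-t\,k'(s).$$
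Second differences of $\Phi$ are nonnegative, so
$$\log|f_v(z+\mathrm ita)|\le\Big(1-\frac tT\Big)\log m_v+\Phi(z)-t\int_0^\infty[\Phi(z+sa)+\Phi(z-sa)-2\Phi(z)]\,k'(s)\,ds.$$
Integrate by parts and use $-\log m_v\le T^2/2$. This proves (9).

For unit vectors $a$, the Hessian bound gives $T/2\le H_z(a)\lesssim T$. It also gives
$$|H_z(a)-H_{z'}(a)|\lesssim\int_0^\infty\min(s,1)k(s)\,ds\lesssim\log T\qquad(|z-z'|\le\sqrt d).\tag{10}$$

### B.3 The total volume of the frequency bodies

Define the symmetric convex body
$$\Omega_z=\{\xi:\langle\xi,a\rangle\le H_z(a)\text{ for all }|a|=1\},$$
which contains $\frac T2\mathbb B$ and has diameter $O(T)$. We claim that
$$\int_{|z|\le R_1+3T}|\Omega_z|\,dz\le\omega_d^2\,T^d(R_1+O(T))^d.\tag{11}$$

Put $\Theta_a(z)=\frac T2z+\int\nabla\Phi(z+sa)\,\nu(ds)$. Differentiating $\Xi$ in the direction variable and $\Theta_a$ in the position variable gives the same matrix:
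$$D_a\Xi(z,a)=\frac T2I+\int\nabla^2\Phi(z+sa)\,\nu(ds)=D_z\Theta_a(z).\tag{12}$$
This matrix is symmetric and positive definite. Thus $\Theta_a$ is injective, and $\Xi(z,\cdot)$ is the gradient of a smooth convex function $\Psi_z$.

Given $\xi\in\Omega_z$, minimize $\Psi_z(a)-\langle\xi,a\rangle$ over $a\in\mathbb B$. An interior minimizer has $\Xi(z,a)=\xi$. A boundary minimizer has $\Xi(z,a)-\xi=-\lambda a$ with $\lambda\ge0$. Pairing with $a$ gives $-\lambda=H_z(a)-\langle\xi,a\rangle\ge0$, so again $\Xi(z,a)=\xi$.

Hence $\Omega_z\subset\Xi(z,\mathbb B)$. By (12) and Fubini's theorem, the left side of (11) is at most
$$\int_{\mathbb B}\int_{|z|\le R_1+3T}\det D_z\Theta_a(z)\,dz\,da=\int_{\mathbb B}\big|\Theta_a\big((R_1+3T)\mathbb B\big)\big|\,da.$$
The bound on $\nabla\Phi$ places each of these images in the ball of radius $T(R_1+O(T))$. This proves (11).

### B.4 The linear conditions

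Take the cubes of a unit grid that meet $(R_1+2T)\mathbb B$. Fix a smooth cutoff $\chi$ that equals one on the centred unit cube and is supported inside the centred open cube of side $1+\theta$. For a cube with centre $q$, put
$$g_q(z)=f_v(z)\,e^{-\Phi(q)-\langle\nabla\Phi(q),z-q\rangle}.$$
Impose the conditions
$$\int\chi(z-q)g_q(z)e^{\mathrm i\langle\xi,z\rangle}dz=0\qquad\text{for }\xi\in\tfrac{2\pi}{1+\theta}\mathbb Z^d\cap(1+\theta)\Omega_q.\tag{13}$$

The conditions at $\xi$ and $-\xi$ are conjugate, so the real codimension is at most the number of pairs $(q,\xi)$. Since $\Omega_q$ is convex and contains $\frac T2\mathbb B$, each cube contributes at most
$$(1+O(1/T))(1+\theta)^{2d}|\Omega_q|/(2\pi)^d.$$
By (10), $\Omega_q\subset(1+O(T^{-1}\log T))\Omega_z$ for every $z$ in the cube. By (11), the codimension is therefore at most
$$(1+\theta)^{2d+1}\frac{\omega_d^2}{(2\pi)^d}T^d(R_1+O(T))^d.\tag{14}$$

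Suppose that $v$ satisfies (13), that $\|v\|_\infty\le1$, and that $m_v>\varepsilon$. By (8), the supremum $m_v$ is attained at a point $z_*$ with $\Phi_1(z_*)<L$. Thus $z_*$ lies in one of the chosen cubes, say with centre $q$. Convexity of $\Phi$ gives $|g_q(z_*)|\ge m_v$.

We now bound the remaining Fourier coefficients. For $\xi\notin(1+\theta)\Omega_q$, choose a unit vector $a$ maximizing $\lambda=\langle\xi,a\rangle/H_q(a)$. Then $\lambda>1+\theta$ and $|\xi|\lesssim\lambda T$. On the support of the cutoff, (10) gives
$$\langle\xi,a\rangle-H_z(a)\ge(\lambda-1)T/2-O(\log T)\ge c|\xi|$$
for some $c=c(d,\theta)>0$. By (9), the entire function $E(z)=g_q(z)e^{\mathrm i\langle\xi,z\rangle}$ satisfies there
$$|E(z+\mathrm ita)|\lesssim m_ve^{-c|\xi|t}\qquad(0\le t\le1).$$

Define
$$U(t)=\int\sum_{l=0}^d\frac{(\mathrm it)^l}{l!}\,\partial_a^l\chi(z-q)\,E(z+\mathrm ita)\,dz.$$
After differentiation and integration by parts, the sum telescopes:
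$$U'(t)=-\frac{\mathrm i^{d+1}t^d}{d!}\int\partial_a^{d+1}\chi(z-q)\,E(z+\mathrm ita)\,dz.$$
The Fourier coefficient is $U(0)$, and $|U(0)|\le|U(1)|+\int_0^1|U'|\lesssim m_v|\xi|^{-d-1}$.

Every frequency not covered by (13) has $|\xi|\ge T/2$. Fourier inversion on the cube of side $1+\theta$ now gives
$$m_v\le|g_q(z_*)|\lesssim m_v/T,$$
which is impossible for large $T$.

Thus $m_v\le\varepsilon\|v\|_\infty$ on the subspace (13). By (7) and (R1), the quantity (14) bounds $r_{2^de\varepsilon}(A)$. Replacing $\varepsilon$ by $\varepsilon/(2^de)$ multiplies $T$ by $1+O(1/L)$. Taking $\theta$ small in terms of $d$ and $\delta$ proves Proposition 7. ∎

## C. Proof of Theorem 3(a)

Call a set $(x_0+\rho G\mathbb B)\times(y_0+\rho G^{-1}\mathbb B)$, with $G$ symmetric positive definite, a *rectangle of cost $\omega_d\rho^d$*. Translation and a gauge change turn a head on this rectangle into one covered by Proposition 7, with $R=\rho\sqrt\beta$. Since $T=o(\sqrt\beta)$, we may choose $\varepsilon_0(d,\delta)$ so that heads on any fixed rectangle satisfy
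$$r_{\varepsilon/2}\le\big((1+\delta)\,\mathrm{cost}+o(1)\big)W.\tag{15}$$

Let $\mathcal G_0=\mathcal G\cap(Q\times K)$, and let $\Sigma$ be its compact set of Minty parameters. We cover $\mathcal G_0$ at total cost at most slightly more than $J$.

**Rectangles adapted to the graph.** Fix $\eta>0$. At a point $s_0$ where $M$ exists, set
$$G=(M+\eta I)^{1/2}(I-M+\eta I)^{-1/2},\qquad D=(M+\eta I)^{1/2}(I-M+\eta I)^{1/2}.$$
Let $\mathcal R$ be the rectangle with centre $(x(s_0),y(s_0))$, gauge $G$ and radius $\rho$. Let $V=\{s:(x(s),y(s))\in\mathcal R\}$ be its trace.

The set $V$ is compact and has diameter $O_\eta(\rho)$. The matrices
$$G^{-1}MD^{-1}=M(M+\eta I)^{-1},\qquad G(I-M)D^{-1}=(I-M)(I-M+\eta I)^{-1}$$
have norm less than one. For small $\rho$, therefore, $V\supset s_0+\rho D^{-1}\mathbb B$, and the cost of $\mathcal R$ is at most $|V|\det D(s_0)$. If $s_0$ is a Lebesgue point of $\det D$, this is at most $\int_V(\det D+\eta)$ for small $\rho$. For all but countably many $\rho$, the trace of $\partial\mathcal R$ has measure zero. We use only such radii.

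Vitali's covering theorem applies to fine covers by closed sets whose measure is comparable to the $d$th power of their diameter [22, Chapter IV]. It gives finitely many rectangles $\mathcal R_k$ whose traces are disjoint, lie in $\Sigma+\eta\mathbb B$, and cover all but measure $\eta$ of $\Sigma$. Their total cost is at most $\int_{\Sigma+\eta\mathbb B}(\det D+\eta)$.

**The remainder.** Tile $\mathbb R^{2d}$ by half-open cubes of side $\lambda$. Consider the cells that are within distance $\lambda$ of $\mathcal G_0$ and are contained in no $\mathcal R_k$. Assign to each a parameter in $\Sigma$ whose graph point is within $\lambda$ of it.

As $\lambda\to0$, these parameters accumulate only where the graph point is interior to no $\mathcal R_k$. That subset of $\Sigma$ is compact and has measure at most $\eta$. The $\lambda$-balls around the assigned parameters have overlap $O_d(1)$, because the parametrization is Lipschitz. For small fixed $\lambda$ there are thus $O_d(\eta\lambda^{-d})$ such cells, and each lies in a rectangle of cost $O_d(\lambda^d)$.

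For small $\lambda$, no cell near $\mathcal G_0$ meets two of the $\mathcal R_k$, since their traces are disjoint and compact. A cell minus one rectangle is a disjoint union of two product sets. Together with the $\mathcal R_k$, we obtain finitely many product sets that cover each point of a neighbourhood of $\mathcal G_0$ exactly once. Their total cost is at most
$$\int_{\Sigma+\eta\mathbb B}(\det D+\eta)\,ds+O_d(\eta).\tag{16}$$

**Assembly.** The block of $A$ on a product set is a head whose rows have been multiplied by their masses in that block. Approximate each such head using (15), restore the masses, and add the blocks.

By Lemma 1, entries not covered exactly once have total mass $O(e^{-c\beta})=o(\varepsilon)$ in every row. The row error is therefore at most $\varepsilon/2+o(\varepsilon)$. Hence $\limsup r_\varepsilon(A)/W$ is at most $1+\delta$ times (16). Let $\eta\to0$ and use (5). ∎

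## D. Quadratic charts and the lower bound

We may assume $0<\delta\le1/(100d)$. Put $\tau=\delta^3/100$, $\mathsf I=(-\frac12,\frac12)^d$ and $\mathsf I_t=[-\frac12+t,\frac12-t]^d$.

A *chart of size $\ell$* for a finite convex function $\phi$ consists of a differentiability point $x_c$, the gradient $y_c=\nabla\phi(x_c)$, and a symmetric positive definite matrix $G_c$. It defines coordinates and a local potential:
$$x_c(u)=x_c+\ell G_cu,\qquad y_c(w)=y_c+\ell G_c^{-1}w,$$
$$\phi_c(u)=\ell^{-2}\big[\phi(x_c(u))-\phi(x_c)-\langle y_c,x_c(u)-x_c\rangle\big].$$

**Lemma 8 (Charts).** *Let $J=J(Q,\phi)>0$. For all small $\ell$ there are at least $(1-\delta)J\ell^{-d}$ charts, with the $G_c$ drawn from a finite set independent of $\ell$, such that:*

1. *The sets $x_c(\mathsf I)$ are disjoint.*
2. *$|\phi_c(u)-|u|^2/2|\le\tau$ for $|u|\le d$.*
3. *There is $E_c\subset\mathsf I$ of measure at least $1-\tau$ on which $x_c(t)\in Q$, $\det\big(G_c\nabla^2\phi(x_c(t))G_c\big)\ge1-\tau$, and $y_c(t)$ is a value of $\nabla\phi$.*

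*If $\nabla\phi$ takes values in $K$ and $|\partial Q|=|\partial K|=0$, we may also require $x_c(\mathsf I)\subset Q$ and $y_c(\mathsf I)\subset K$.*

*Proof.* Work on the part of $Q$ where $\nabla^2\phi$ exists and is positive definite. By Lusin's theorem there are finitely many disjoint compact subsets $S_k$ and matrices $G_k$ with
$$\|G_k\nabla^2\phi\,G_k-I\|\le\tau/d^2\ \text{ on }S_k,\qquad\sum_k|S_k|/\det G_k>(1-\delta)J.$$
Almost every $x\in S_k$ is a density point of $S_k$. By (3), for almost every such $x$, the point $\nabla\phi(x)$ is a density point of the compact set $\nabla\phi(S_k)$.

By Egorov's theorem, both density limits and the second-order expansion are uniform on compact subsets $S_k'$ that still satisfy the displayed sum inequality. By averaging, some translate of $\ell G_k\mathbb Z^d$ has at least $|S_k'|/(\ell^d\det G_k)$ points in $S_k'$. Use these points as centres. Properties 1–3 hold for small $\ell$.

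For the last assertion, first discard the points with $x\in\partial Q$ or $\nabla\phi(x)\in\partial K$. They form a null set by (3). ∎

Property 2 has two consequences. First, for $p\in\mathsf I$, the convex function $u\mapsto\phi_c(u)-\langle u,p\rangle+|p|^2/2$ is within $\tau$ of $|u-p|^2/2$ on $|u-p|\le\delta$. Hence
$$\phi_c(u)-\langle u,p\rangle+|p|^2/2\ge\delta^2/2-\tau\qquad\text{whenever }|u-p|\ge\delta.\tag{17}$$
Its minimum is therefore attained, and only in $|u-p|<\delta$. So the Legendre transform satisfies $|\phi_c^*(p)-|p|^2/2|\le\tau$. Moreover, for $y\in y_c(\mathsf I_\delta)$, all minimizers of $\phi-\langle\cdot,y\rangle$ lie in $x_c(\mathsf I)$. Thus *the key cubes $y_c(\mathsf I_\delta)$ are disjoint*.

Second, for $u\in\mathsf I$ and any $w$,
$$\phi_c(u)+\phi_c^*(w)-\langle u,w\rangle\ge\tfrac12|w-u|\min(|w-u|,2\delta)-2\tau.\tag{18}$$
To see this, test the supremum defining $\phi_c^*(w)$ at the point at distance $\min(|w-u|,2\delta)$ from $u$ towards $w$.

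**Lemma 9 (Landau's count).** *Let $E\subset\mathsf I$ have measure at least $1-\alpha$, and put $n_\rho=\omega_d\rho^d/(2\pi)^d$. For $\rho\ge\rho_0(d,\alpha)$ there is a space $V$ of bounded real functions on $E$, with $\dim V\ge(1-4\alpha)n_\rho$, such that for $g\in V$ and $\sigma>0$,*
$$\sup_{t\in E}\Big|\int_Ee^{-\sigma^2|t-t'|^2/2}g(t')\,dt'\Big|\ge\frac{(2\pi)^{d/2}e^{-\rho^2/(2\sigma^2)}}{4\sigma^d\sqrt{n_\rho}}\|g\|_\infty.$$

*Proof.* Let $P$ be the projection onto frequencies $|\xi|\le\rho$. Its convolution kernel $k_\rho$ satisfies $k_\rho(0)=\|k_\rho\|_2^2=n_\rho$. Put $\Pi=1_EP1_E$. Then $\operatorname{tr}\Pi=n_\rho|E|$, and
$$\operatorname{tr}\Pi-\operatorname{tr}\Pi^2=\int_E\int_{E^c}k_\rho(t-t')^2\le\alpha n_\rho+\int_{\mathsf I}\int_{\mathsf I^c}k_\rho(t-t')^2=(\alpha+o(1))n_\rho,$$
because $k_\rho^2/n_\rho$ is an approximate identity.

Let $V$ be spanned by the eigenfunctions of $\Pi$ with eigenvalue at least $1/2$. Then $\dim V\ge2\operatorname{tr}\Pi^2-\operatorname{tr}\Pi\ge(1-4\alpha)n_\rho$.

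For $g\in V$ we have $\|g\|_\infty\le2\sqrt{n_\rho}\|g\|_2$ and $\|Pg\|_2^2\ge\frac12\|g\|_2^2$. By Plancherel, the inner product of $g$ with its Gaussian convolution is at least $\frac12(2\pi)^{d/2}\sigma^{-d}e^{-\rho^2/(2\sigma^2)}\|g\|_2^2$. Divide by $\|g\|_1\le\|g\|_2$. ∎

### Proof of Theorem 3(b)

Assume $J>0$, and let $L$ be large in terms of $d$ and $\delta$. Set
$$\sigma=T/\delta,\qquad\ell=\sigma/\sqrt\beta\to0,\qquad\zeta=\sigma^2\tau=\delta L/50.$$
Take the charts of Lemma 8, and replace each $E_c$ by $E_c\cap\mathsf I_{4\delta}$, of measure at least $1-9d\delta$.

**The head in one chart.** Let $u_i,w_j$ be the coordinates of the tokens in chart $c$. For $y_c(w)\in K$, put
$$\psi_c(w)=\ell^{-2}\big[\psi(y_c(w))+\phi(x_c)-\langle x_c,y_c(w)\rangle\big].$$
By (2), $\psi_c\ge\phi_c^*$. Each value of $\nabla\phi$ is a maximizer in (2), so $y_c(E_c)\subset K$ and equality holds on $E_c$.

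With $\epsilon_j=b_j+\beta\psi(y_j)\in[-1,1]$, row $i$ of $A$ is proportional to
$$\tilde A_{ij}=\exp\big(\epsilon_j-\sigma^2[\phi_c(u_i)+\psi_c(w_j)-\langle u_i,w_j\rangle]\big).$$

An $h$-ball has diameter $o(\varepsilon/\sigma^2)$ in either coordinate, and $\sigma^2\psi_c$ varies by $O(\beta h)=o(1)$ on it. Let $\mathsf v$ be its volume in the $w$ coordinate. The $h/2$-balls around the keys have disjoint interiors, so (18) lets us compare sums over keys with integrals. Since $2\sigma^2\delta^2=4L$, for $u_i\in\mathsf I$ we get
$$\sum_j\tilde A_{ij}\le e^{3\zeta}/\mathsf v,\qquad\sum_{|w_j-u_i|\ge2\delta}\tilde A_{ij}\le e^{-3L}/\mathsf v.\tag{19}$$

**Test values.** Let $V_c$ be the space given by Lemma 9 for $E_c$, with $\rho=(1-\delta)\sigma T$. The constant in that lemma is $e^{-(1-\delta)^2L}$ divided by a fixed power of $L$, up to a factor depending on $d$ and $\delta$. It therefore exceeds $2e^{-(1-\delta)L}$.

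Assign each $t\in E_c$ measurably to a key within $h$ of $y_c(t)$. The set $E_{c,j}$ assigned to key $j$ has measure at most $\mathsf v$. The keys used lie in $y_c(\mathsf I_\delta)$, so different charts use different keys. Given functions $g_c\in V_c$, define
$$v_j=\mathsf v^{-1}\exp\big(-\epsilon_j+\sigma^2[\psi_c(w_j)-|w_j|^2/2]\big)\int_{E_{c,j}}g_c$$
on the keys used by chart $c$, and $v_j=0$ on unused keys. This is linear in $(g_c)$. Normalize so that $\max_c\|g_c\|_\infty=1$. Then $\|v\|_\infty\le e^{2\zeta}$.

**The output is large.** Take a chart with $\|g_c\|_\infty=1$. Its own keys contribute to $\sum_j\tilde A_{ij}v_j$ the amount
$$\mathsf v^{-1}e^{\sigma^2[|u_i|^2/2-\phi_c(u_i)]}\sum_je^{-\sigma^2|u_i-w_j|^2/2}\int_{E_{c,j}}g_c.$$
Choose $t\in E_c$ nearly attaining the supremum in Lemma 9, and a query $x_i$ within $h$ of $x_c(t)$. The last sum differs from the Gaussian convolution at $t$ by $o(\varepsilon)$. The contribution therefore has modulus at least $e^{-\zeta-(1-\delta)L}/\mathsf v$.

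Keys used by other charts lie outside $y_c(\mathsf I_\delta)$, so they satisfy $|w_j-u_i|\ge2\delta$. By (19),
$$|(Av)_i|\ge e^{-3\zeta}\big(e^{-\zeta-(1-\delta)L}-e^{2\zeta-3L}\big)>\varepsilon e^{2\zeta}\ge\varepsilon\|v\|_\infty.$$

In particular, the map $(g_c)\mapsto v$ is injective. By (R2),
$$r_\varepsilon(A)\ge(1-\delta)J\ell^{-d}(1-36d\delta)\,n_\rho=(1-O_d(\delta))\,JW.$$
Renaming $\delta$ completes the proof. ∎

## E. Proof of Theorem 4(c)

It suffices to treat a sequence of extremal heads on $(Q,K)$ with a limiting potential $\phi$. If $J=J(Q,\phi)=0$, use (4). Otherwise let $\phi'$ be the Brenier potential of $(Q',K')$. By Lemma 2, $J(Q',\phi')\ge J$.

Fix $\delta$, and then a small $\ell$ independent of $\beta$. Take $\lceil(1-\delta)J\ell^{-d}\rceil$ charts for each of $\phi$ and $\phi'$, and pair them. Require the cubes of the primed charts to lie in $Q'$ and $K'$.

**Cutting.** Let group $c$ consist of the queries in $x_c(\mathsf I_{2\delta})$ and the keys in $y_c(\mathsf I_\delta)$. The groups are disjoint.

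The other queries lie in the compact set $Q_0=Q\setminus\bigcup_cx_c(\operatorname{int}\mathsf I_{2\delta})$. By property 3 of Lemma 8, each removed cube carries Hessian volume at least $(1-O_d(\delta))\ell^d$. Hence $J(Q_0,\phi)=O_d(\delta J)$. By (4), those rows need rank at most $(O_{d,\varepsilon}(\delta J)+o(1))\beta^{d/2}$.

By (18), if $u\in\mathsf I_{2\delta}$ and $w\in\partial\phi_c(u)$, then $|w-u|\le2\sqrt\tau<\delta/2$. Lemma 1 shows that each query in group $c$ puts mass $1-o(1)$ on the keys of that group, uniformly. The grouped rows are thus within $o(1)$ of the block-diagonal matrix $A^0$ obtained by normalizing inside each group, padded with zero columns.

For a key in group $c$, put $\tilde b_j=b_j+\beta[\langle x_c,y_j\rangle-\phi(x_c)]$, and define
$$F_c(u)=\frac1{\beta\ell^2}\log\sum_{j\in c}e^{\beta\ell^2\langle u,w_j\rangle+\tilde b_j}.$$
At $x=x_c(u)$, the total unnormalized weight of the group is
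$$\exp\big(\beta\phi(x)+\beta\ell^2[F_c(u)-\phi_c(u)]\big).\tag{20}$$
Since $\phi_A\to\phi$, we have $F_c\le\phi_c+o(1)$ on $\mathsf I$. At the group's own queries, $F_c=\phi_c+o(1)$.

**Reassembling.** Move each grouped query $x_c(u)$ to $x_c'(u)$, and each grouped key $y_c(w)$ to $y_c'(w)$. Choose the new biases so that the numbers $\tilde b_j$, computed in the primed charts, are unchanged. This defines a head $A'$ on $(Q',K')$. Its normalized diagonal blocks are those of $A^0$, and (20) holds with $\phi',\phi_c'$ and the same $F_c$.

At a query of group $c$, we have $F_c-\phi_c'\ge-2\tau-o(1)$.

A query of any other group has coordinate $u\notin\mathsf I$ in the primed chart $c$. Let $p$ be the nearest point of $\mathsf I_\delta$ to $u$. Then $|u-p|\ge\delta$, and $\langle u-p,w_j\rangle\le\langle u-p,p\rangle$ for each key of group $c$. Hence
$$F_c(u)\le F_c(p)+\langle u-p,p\rangle\le\langle u,p\rangle-|p|^2/2+\tau+o(1).$$
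By (17), $F_c(u)-\phi_c'(u)\le-\delta^2/2+2\tau+o(1)$.

Since $4\tau<\delta^2/2$ and the number of groups is fixed, the weight between different groups tends to zero. So $A'$ is also within $o(1)$ of $A^0$, with the padding columns removed. By (R3),
$$r_\varepsilon(A)\le r_{\varepsilon'}(A')+\big(O_{d,\varepsilon}(\delta J)+o(1)\big)\beta^{d/2}.$$
As $r_{\varepsilon'}(A')\le\mathfrak R_{\varepsilon'}(Q',K';\beta)$, letting $\delta\to0$ proves the claim. ∎
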